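# A Short Proof of the Message-Passing Hierarchy in the Independent Cascade Model: a single coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation probabilities in the Independent Cascade (IC) model are hard to compute, and dynamic message passing (DMP) is a standard way to approximate them. Požar and Krész recently proved that DMP with a history of $h$ vertices gives upper bounds that can only improve as $h$ grows. Their proof passes through exact marginals on cavity graphs, Harris' inequality, and two inductive comparisons of messages.

We give a proof that needs none of these. The exact marginal and all of its approximations are success probabilities of one breadth-first search, run on the same random input with different amounts of memory. A search that remembers less visits more, so both inequalities of the theorem follow from an inclusion of sets.

The proof uses no probabilistic fact beyond the product rule for independent events. It also shows when the approximation is exact, and it extends to triggering models.

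## Abbreviations

| Abbr. | Meaning | Abbr. | Meaning |
|---|---|---|---|
| IC | Independent Cascade | DMP | Dynamic Message Passing |
| NM | Naive Method | BFS | Breadth-First Search |

## 1 Introduction

The Independent Cascade model describes activity that starts at a set of seeds and spreads along the edges of a network [1]. Its basic quantity is the probability that a given node is active by a given time. Computing this probability is #P-hard [2], which makes approximations with a guaranteed direction of error valuable.

Message passing supplies such approximations. Upper bounds were proved by Karrer and Newman [3] for epidemics, and by Abbe, Kulkarni and Lee [4] and Lokhov and Saad [5] for the IC model. Požar and Krész [6] introduced DMP of order $h$, in which each message excludes the last $h$ vertices of its history. Their Theorem 1 states that every order bounds the finite-horizon marginals from above, and that the bounds are non-increasing in $h$.

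To our knowledge, theirs is the only proof of this theorem in the literature. Like the arguments in [3, 4], it controls the dependence between incoming branches by a correlation inequality. We avoid estimating that dependence by lifting an exploration of the network to a tree of walks. This device is classical in percolation, where Benjamini and Schramm [7] used it to compare critical probabilities. Here a single breadth-first lift handles the exact process and every order of DMP at once.

This paper provides:

- a short, self-contained proof of the full hierarchy, for all networks, parameters, horizons and orders;
- a criterion for DMP of a given order to be exact;
- an extension to models in which the edges entering a node are dependent.

Section 2 fixes the notation. Section 3 reviews the existing argument and defines the search, and Section 4 states the theorem. Section 5 discusses consequences and limitations, and Section 6 concludes. The whole proof consists of the construction in Section 3.2 and the three steps in Appendix A.

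## 2 Problem Formulation

We recall the model in its live-edge form, and then the approximation to be analyzed.

### 2.1 The Independent Cascade Model and Its Marginals

Let $G=(V,E)$ be a finite simple directed graph, and write $N(v)$ for the set of in-neighbors of $v$. Each node $v$ is a *seed* with probability $p_v\in[0,1]$, and each edge $(x,v)$ is *live* with probability $p_{xv}\in[0,1]$. All of these choices are independent. A deterministic seed set corresponds to $p_v\in\{0,1\}$. The probability that $u$ is active by time $t$ is

$$
p_u(t)=\Pr[\text{a live path of at most } t \text{ edges leads from some seed to } u].
$$

The *record* of a node $v$ is the pair $(s,R)$, where $s$ is its seed indicator and $R\subseteq N(v)$ is the set of in-neighbors whose edge into $v$ is live. We denote the law of this record by $\mu_v$. Every edge enters exactly one node, so the records of the nodes are independent.

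### 2.2 Higher-Order Dynamic Message Passing

Fix an integer $h\ge0$. A *history* $H$ is a tuple of at most $h$ nodes. Let $\tau_h(H,v)$ be obtained by appending $v$ to $H$ and discarding all but the last $h$ entries. The messages of [6] are defined by $\hat p^{(h)}_{v\to H}(0)=p_v$ and

$$
\hat p^{(h)}_{v\to H}(t)=1-(1-p_v)\prod_{x\in N(v)\setminus H}\Big[1-p_{xv}\,\hat p^{(h)}_{x\to\tau_h(H,v)}(t-1)\Big].\tag{1}
$$

The estimate of $p_u(t)$ is $\hat p^{(h)}_u(t)=\hat p^{(h)}_{u\to\emptyset}(t)$. Order $0$ is the Naive Method (NM), and order $1$ is ordinary DMP.

## 3 A Search View of Independent Cascade Approximation

### 3.1 Main Challenges and the Existing Argument

Equation (1) departs from the true process in two ways. It treats the branches entering a node as independent, and it forgets all but $h$ vertices of the history.

The proof in [6] bounds these two effects separately at each time step. It introduces the exact marginal in the graph with an arbitrary history deleted, and decomposes it over incoming branches. Harris' inequality [8] then yields a recursive inequality for these marginals. One induction compares them with the truncated messages, and a second compares messages of two different orders. The two inductions could be merged, but the cavity marginals and the correlation inequality would remain.

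In the construction below, both departures have the same cause: a search fails to recognize a node that it has already seen.

### 3.2 A Common Search Procedure

Fix a node $u$ and a horizon $t$. A *walk* is a sequence $w=(w_0,\dots,w_k)$ with $0\le k\le t$, $w_0=u$ and $w_{i+1}\in N(w_i)$. It has *length* $k$ and *ends* at $w_k$. We write $wx$ for $w$ with the node $x$ appended.

Give **every walk** $w$ its own record $(s_w,R_w)$, drawn independently from $\mu_{w_k}$. In particular, two walks ending at the same node receive independent records.

A *search* starts with the walk $(u)$ in a first-in, first-out queue, and repeats the following until the queue is empty.

> Remove the first walk $w$ and read its record. If $w$ has length less than $t$, add $wx$ to the queue for each $x\in R_w$ that is not *remembered*, taking these nodes in a fixed order.

The search *visits* the walks whose records it reads. It *succeeds* if $s_w=1$ for some visited walk. We use two kinds of memory.

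- The **order-$h$ search**, while at $w$, remembers only $H_h(w)$, the last $\min(h,k)$ entries of $(w_0,\dots,w_{k-1})$. Its set of visited walks is $T_h$.
- The **full search** remembers the end of every walk that has entered the queue so far. Its set of visited walks is $T_*$.

All searches use the same records.

## 4 The Upper-Bound Hierarchy

**Theorem 1 (Požar and Krész [6]).** *In the IC model of Section 2.1, for each node $u$ and all integers $t\ge0$ and $h_1\ge h_2\ge0$,*

$$
p_u(t)\le\hat p^{(h_1)}_u(t)\le\hat p^{(h_2)}_u(t).\tag{2}
$$

*In particular, $p_u(t)\le\cdots\le\hat p^{(2)}_u(t)\le\hat p^{(1)}_u(t)\le\hat p^{(0)}_u(t)$.*

Appendix A proves the theorem by checking that $T_*\subseteq T_{h_1}\subseteq T_{h_2}$ and that the success probabilities are those of Table 1.

**Table 1.** The hierarchy as a family of memory rules.

| Method | Nodes remembered | Success probability |
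|---|---|---|
| NM | none | $\hat p^{(0)}_u(t)$ |
| DMP | the previous node of the current walk | $\hat p^{(1)}_u(t)$ |
| DMP of order $h$ | the previous $h$ nodes of the current walk | $\hat p^{(h)}_u(t)$ |
| Exact IC | all nodes discovered on any walk | $p_u(t)$ |

Appendix C compares the argument with earlier bounds and tree constructions.

## 5 Discussion

We first use the construction to describe the error that remains at a given order, and then consider other diffusion models. The two corollaries are proved in Appendix B and are not needed for Theorem 1.

### 5.1 The Remaining Approximation Error

Because the searches are nested, the proof gives the error exactly:

$$
\hat p^{(h)}_u(t)-p_u(t)=\Pr[\text{the order-}h\text{ search succeeds and the full search fails}].\tag{3}
$$

Call a walk *$h$-admissible* if any two equal entries in it are at least $h+2$ positions apart. These are the walks that the order-$h$ memory permits.

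**Corollary 2 (Exactness).** *Fix $u$, $t$ and $h$. If no two $h$-admissible walks end at the same node, then $\hat p^{(h)}_u(t)=p_u(t)$. The converse holds when all seed and edge probabilities lie in $(0,1)$.*

A longer history never lets one branch recognize the nodes of another. This is the residual dependence discussed in [6], and it can persist at every order.

For example, let $a$ be the only seed, let the edge $a\to b$ have probability $1/2$, and let $b\to c$, $b\to d$, $c\to u$ and $d\to u$ have probability $1$. The full search reaches $b$ once, whereas every order-$h$ search reaches it twice. Hence $p_u(3)=1/2$, while $\hat p^{(h)}_u(3)=3/4$ for all $h$.

### 5.2 The Hierarchy Beyond the IC Model

Požar and Krész ask which other models admit such a hierarchy. One sufficient condition is that the records of the nodes be independent, with arbitrary dependence inside each record. This includes the triggering models of Kempe, Kleinberg and Tardos [1].

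**Corollary 3 (Independent records).** *Let the records of the nodes be independent with arbitrary laws $\mu_v$, and let $p_v$ be the probability that $v$ is a seed. Then (2) holds when (1) is replaced by*

$$
\hat p^{(h)}_{v\to H}(t)=1-\mathbb E_{(s,R)\sim\mu_v}\Big[(1-s)\prod_{x\in R\setminus H}\Big(1-\hat p^{(h)}_{x\to\tau_h(H,v)}(t-1)\Big)\Big].\tag{4}
$$

### 5.3 Limitations and Future Work

The argument requires activation to be reachability in a random graph with independent records. It does not cover correlated seeds or recurrent dynamics. Equation (3) also does not supply an efficient deterministic estimate of the error. Bounding it by local graph statistics could help in choosing the order $h$.

## 6 Conclusion

The exact IC marginal and its higher-order DMP approximations are success probabilities of one search under different memory rules. With shared randomness the visited sets are nested, and the hierarchy of upper bounds follows without any correlation inequality.

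## Declarations

**Data and materials.** No data or computations are used.

**Use of artificial intelligence.** This paper was written by an AI system.

## Appendix A: Proof of Theorem 1

**Theorem 1 (restated).** *For each node $u$ and all integers $t\ge0$ and $h_1\ge h_2\ge0$, we have $p_u(t)\le\hat p^{(h_1)}_u(t)\le\hat p^{(h_2)}_u(t)$.*

*Proof.* Run the searches of Section 3.2.

**Step 1: $T_*\subseteq T_{h_1}\subseteq T_{h_2}$.** A walk lies in $T_h$ exactly when each of its steps, from a prefix $w$ to the next prefix $wx$, has $x\in R_w\setminus H_h(w)$. The second inclusion holds because $H_{h_2}(w)$ is a suffix of $H_{h_1}(w)$.

When the full search extends $w$ to $wx$, every prefix of $w$ has already entered the queue. So $x\in R_w$ occurs nowhere in $w$, and in particular $x\notin H_{h_1}(w)$. This gives the first inclusion.

**Step 2: the order-$h$ search succeeds with probability $\hat p^{(h)}_u(t)$.** Let $w$ have length $k$ and end at $v$. Let $A_w$ be the event that this search succeeds when started from $w$ in place of $(u)$. If $k=t$, then $\Pr(A_w)=p_v$. Otherwise,

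$$
A_w=\{s_w=1\}\ \cup\bigcup_{x\in N(v)\setminus H_h(w)}\big(\{x\in R_w\}\cap A_{wx}\big).
$$

Each $A_{wx}$ depends only on the records of walks beginning with $wx$. The events $\{s_w=1\}$, $\{x\in R_w\}$ and $A_{wx}$, over all $x$, are therefore independent, and

$$
\Pr(A_w)=1-(1-p_v)\prod_{x\in N(v)\setminus H_h(w)}\big[1-p_{xv}\Pr(A_{wx})\big].
$$

Since $H_h(wx)=\tau_h(H_h(w),v)$, this is recursion (1), with the same initial values. Thus $\Pr(A_w)=\hat p^{(h)}_{v\to H_h(w)}(t-k)$. Take $w=(u)$.

**Step 3: the full search succeeds with probability $p_u(t)$.** The full search visits at most one walk ending at each node. If we name each visited walk by its end, it follows exactly the rules of ordinary BFS from $u$, run backward along live edges to depth $t$. In both procedures, the records read so far determine in the same way which node is read next, or that the procedure stops.

Consider any complete sequence of readings $r_1,\dots,r_m$ consistent with these rules, and let $v_1,\dots,v_m$ be the nodes it determines. BFS on the IC network produces this sequence exactly when these $m$ distinct nodes carry these records. The full search produces it exactly when $m$ distinct walks, determined by the sequence and ending at these nodes, carry these records. Both events have probability $\prod_{i=1}^m\mu_{v_i}(r_i)$.

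The two procedures are therefore equally likely to find a seed. BFS visits precisely the nodes with a live path of at most $t$ edges to $u$, so it finds a seed with probability $p_u(t)$.

By Step 1, success of the full search implies success at order $h_1$, which implies success at order $h_2$. Steps 2 and 3 turn these implications into the stated inequalities. ∎

## Appendix B: Proofs of the Corollaries

*Proof of Corollary 2.* Every walk in $T_h$ is $h$-admissible. Suppose that $T_h\ne T_*$, and let $wx$ be a shortest walk in $T_h\setminus T_*$. Then $w\in T_*$ and $x\in R_w$, so the full search must have remembered $x$. Hence another walk in $T_*\subseteq T_h$ ends at $x$. If admissible walks have distinct ends, it follows that $T_h=T_*$ always, and the error (3) is zero.

Conversely, suppose that two admissible walks share an end and that all parameters lie in $(0,1)$. There are finitely many walks, so every assignment of records has positive probability. Let each $R_w$ be the whole in-neighborhood of the end of $w$. Then $T_h$ contains every admissible walk, whereas $T_*$ misses at least one. Set the seed indicator to $1$ on one missed admissible walk and to $0$ on all other walks. The order-$h$ search succeeds and the full search fails, so (3) is positive. ∎

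*Proof of Corollary 3.* Steps 1 and 3 make no use of the form of $\mu_v$. In Step 2, the events $A_{wx}$ remain independent of one another and of $(s_w,R_w)$. Conditioning on this record gives (4) in place of (1). ∎

## Appendix C: Relation to Earlier Bounds and Tree Constructions

**Higher-order DMP.** Recursion (1) and Theorem 1 are due to Požar and Krész [6], whose paper is the closest earlier work. We use their definitions but none of their intermediate results. The upper bound for ordinary finite-horizon DMP appears earlier in Lokhov and Saad [5].

**Bounds from correlation inequalities.** Karrer and Newman [3] express the survival of a node through the backward ball around it, which is also the object explored in Step 3. They then separate the incoming branches with a Chebyshev-type inequality. Abbe, Kulkarni and Lee [4] bound the final IC influence using $r$-nonbacktracking walks and FKG-type inequalities. In our construction the branches are independent by definition, and the true dependence enters only through the memory of the full search.

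**Lifting explorations.** Benjamini and Schramm [7, Theorem 1] showed that taking a quotient of a graph cannot lower its percolation threshold, by lifting the exploration of a cluster. Martineau and Severo [9] refined that coupling to obtain strict inequalities. Step 3 is an instance of this idea, proved here directly. We use breadth-first order to preserve the time horizon, and place the lifted cluster inside all the sets $T_h$ simultaneously.

**Computation trees.** It is well known that message passing on a graph with loops is an exact calculation on an unwrapped tree; see Weiss [10]. Step 2 verifies this for recursion (1). Indexing the records by walks makes the trees for different orders subtrees of one another, so that monotonicity in $h$ needs no calculation.

**Reverse-reachable sets.** Searching backward from a target while sampling live edges is the basis of the influence-maximization algorithm of Borgs, Brautbar, Chayes and Lucier [11]. The ends of the walks in $T_*$ form such a sample, truncated at depth $t$.
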